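# A Direct Proof That Optimal Dictionary Approximation Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Davis, Mallat and Avellaneda showed that it is NP-complete to decide whether a vector in an $N$-dimensional space can be approximated to within $\epsilon$ by $M$ vectors from a given dictionary, and NP-hard to find the best such approximation. Their theorem concerns numbers written with finitely many bits and dictionaries of $O(N^k)$ unit vectors, with $\alpha_1N\le M\le\alpha_2N$, for any fixed $k\ge1$ and $0<\alpha_1<\alpha_2<1$.

We prove the whole theorem by a single reduction from 3-satisfiability. The dictionary consists of an orthonormal basis and seven vectors for each clause, each with four non-zero coordinates equal to $\frac12$. The proof needs no intermediate covering problem, no second construction to adjust the parameters, and no rounding.

## 1 Introduction

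A signal is cheap to store when it is close to a short linear combination of standard waveforms. Given a dictionary $\mathcal D$ of waveforms and a signal $f$, one therefore looks for $h_1,\dots,h_M\in\mathcal D$ and coefficients $\beta_i$ that minimize

$$\Big\|f-\sum_{i=1}^M\beta_ih_i\Big\|.$$

For an orthonormal basis it suffices to keep the $M$ largest coordinates of $f$. For general dictionaries, Davis, Mallat and Avellaneda [5, Theorem 2.1] proved that the problem is NP-hard, even when the dictionary has polynomial size and $M/N$ is confined to a prescribed interval. Natarajan [10] proved a similar result without the condition on $M/N$.

Both proofs start from the problem of exact cover by 3-sets, as does the textbook account in [7]. The hardness of that problem is obtained from satisfiability by way of three-dimensional matching [9] [8]. This route leads to the case $M=N/3$. Reaching the remaining parameters takes a second construction, which is outlined in [5] with a reference to [4].

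In section 2 we go from satisfiability to the full theorem in one step. The idea is to seat the occurrences of each variable around a circle. An occurrence stays in its seat if it has the value 0 and moves forward one seat if it has the value 1. Every seat is then filled exactly when all the occurrences have the same value. The seats become coordinates, and a coordinate left empty forces an error of at least 1.

The ingredients of this argument are classical. In section 3 we trace their sources and compare the proof with earlier ones.

## 2 Hardness of Optimal Approximation

Let $\mathcal H$ be an $N$-dimensional Hilbert space whose vectors are specified by their coordinates in an orthonormal basis $e_1,\dots,e_N$. A *dictionary* is a family of unit vectors that spans $\mathcal H$. We use the terminology of [5].

**Definition 2.1** *Given a dictionary $\mathcal D$ and a vector $f\in\mathcal H$, consider the expansions*

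$$\tilde f=\sum_{i=1}^M\beta_ih_i,\qquad \beta_i\in\mathbf C,\quad h_i\in\mathcal D. \tag{1}$$

*Such an expansion is an* **$(\epsilon,M)$-approximation** *if $\|f-\tilde f\|<\epsilon$. It is an* **$M$-optimal approximation** *if no expansion of the form (1) has a smaller error.*

### 2.1 Complexity Conventions

A decision problem is in NP if its positive instances, and only those, have certificates of polynomial length that pass a polynomial-time check. A problem is NP-hard if every problem in NP reduces to it in polynomial time, and NP-complete if it also belongs to NP [8].

As in [5], we work with the *finite-input* versions of the approximation problems. Coordinates, coefficients and the tolerance $\epsilon$ are binary numbers of $\Theta(N^r)$ bits for a fixed $r$. Bounds on $M$ and on the size of $\mathcal D$ specify which inputs are admitted.

### 2.2 Reduction from Satisfiability

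**Theorem 2.1** *Fix $k\ge1$ and $0<\alpha_1<\alpha_2<1$. Consider finite inputs consisting of a vector $f\in\mathcal H$, a dictionary of $O(N^k)$ vectors, a tolerance $\epsilon>0$, and an integer $M$ with $\alpha_1N\le M\le\alpha_2N$. Deciding whether an $(\epsilon,M)$-approximation exists is NP-complete, and finding an $M$-optimal approximation is NP-hard.*

The hard instances constructed below have $\epsilon=1$, fewer than $2N$ dictionary vectors, and all coordinates in $\{0,\frac12,1\}$. They therefore serve for every $k$ at once.

*Proof:* An expansion (1) is a certificate, since $\|f-\tilde f\|^2$ can be computed exactly and compared with $\epsilon^2$ in polynomial time. Thus the decision problem is in NP. The same comparison, applied to an $M$-optimal approximation, answers the decision problem. It remains to reduce an NP-complete problem to the decision problem.

**Definition 2.2** *A clause is a disjunction of three different Boolean variables, each of which may be negated. The* **3-satisfiability** *problem asks whether some assignment of the values 0 and 1 to the variables satisfies all of the given clauses $C_1,\dots,C_m$.*

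This problem is NP-complete [3] [8, Theorem 3.1]. That is the only result we quote.

**Lemma 2.1** *Let $C_1,\dots,C_m$ be clauses and let $m\le M\le N-3m$. In time polynomial in $N$ and the length of the clauses, one can construct a vector $f$ and a dictionary of at most $N+7m$ vectors, all with coordinates in $\{0,\frac12,1\}$, such that:*

*(i) if the clauses are satisfiable, then $f$ equals an expansion (1) with coefficients in $\{1,2\}$;*

*(ii) if $f$ has a $(1,M)$-approximation, with any complex coefficients, then the clauses are satisfiable.*

To obtain the theorem, fix integers $0<p<q$ with $\alpha_1\le p/q\le\alpha_2$, and apply the lemma with $M=4pm$ and $N=4qm$. Then $M/N=p/q$, and $N\ge8m$ gives $N+7m<2N$. By (i) and (ii), a finite-input $(1,M)$-approximation exists if and only if the clauses are satisfiable.

*Proof of the lemma:* If a variable $x$ occurs $d_x$ times, negated or not, label its occurrences $(x,t)$, where $t$ runs over the integers modulo $d_x$. There are $3m$ occurrences in all. Rename the basis vectors $e_{M+1},\dots,e_{M+3m}$ as $u_{x,t}$, one for each occurrence.

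Let the occurrences in $C_j$ be $(x,a)$, $(y,b)$ and $(z,c)$. For each of the seven assignments $s:\{x,y,z\}\to\{0,1\}$ that satisfy $C_j$, put

$$g_{j,s}=\tfrac12\big(e_j+u_{x,\,a+s(x)}+u_{y,\,b+s(y)}+u_{z,\,c+s(z)}\big). \tag{2}$$

The four basis vectors in (2) are distinct, so $\|g_{j,s}\|=1$. Let $\mathcal D$ consist of $e_1,\dots,e_N$ and all the $g_{j,s}$, and let

$$f=e_1+\dots+e_{M+3m}. \tag{3}$$

(i) Let $s$ satisfy every clause, and write $s$ also for its restriction to the variables of a clause. For each $x$, the shift $t\mapsto t+s(x)$ permutes the integers modulo $d_x$. Hence

$$f=\sum_{j=1}^m2g_{j,s}+\sum_{j=m+1}^Me_j .$$

(ii) Suppose that an expansion (1) has error less than 1. Say that a vector *covers* $e_i$ if its $i$-th coordinate is non-zero. Each basis vector in (3) is covered by one of $h_1,\dots,h_M$, since otherwise the corresponding coordinate of $f-\tilde f$ would be 1.

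No dictionary vector covers two of $e_1,\dots,e_M$, so we may reorder the $M$ terms to make $h_j$ cover $e_j$ for every $j$. For $j>m$ this forces $h_j=e_j$. The $3m$ vectors $u_{x,t}$ must then be covered by $h_1,\dots,h_m$, each of which covers at most three of them. Consequently, for every $j\le m$ we have $h_j=g_{j,s_j}$ for some assignment $s_j$ satisfying $C_j$.

Fix a variable $x$, and let $v_t=s_j(x)$, where $C_j$ is the clause containing the occurrence $(x,t)$. By (2), the vector $u_{x,t+1}$ is covered only if $v_t=1$ or $v_{t+1}=0$. In either case $v_t\ge v_{t+1}$, so

$$v_0\ge v_1\ge\dots\ge v_{d_x-1}\ge v_0 .$$

All these values are equal. The $s_j$ are therefore restrictions of a single assignment, which satisfies every clause. This proves the lemma and the theorem. □

To illustrate the last step, take a variable $x$ with three occurrences. The values $(0,0,0)$ cover $u_{x,0},u_{x,1},u_{x,2}$, and the values $(1,1,1)$ cover $u_{x,1},u_{x,2},u_{x,0}$. The inconsistent values $(1,0,1)$ cover $u_{x,1}$ twice and miss $u_{x,2}$, which no choice of coefficients can repair.

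The particular choice of $M$ in the proof is unimportant. Once $N\ge m\max\{1/\alpha_1,\ 3/(1-\alpha_2)\}$, the lemma applies to every integer $M$ between $\alpha_1N$ and $\alpha_2N$.

## 3 Comparison with Earlier Reductions

The proof of the full theorem through exact covers has four stages.

1. Satisfiability is reduced to three-dimensional matching, a special case of exact cover by 3-sets. This uses separate components for setting truth values, testing clauses and collecting unused elements [8, Theorem 3.2].
2. The 3-sets are replaced by their normalized indicator vectors. This gives $M=N/3$ and $O(N^3)$ vectors [5, Lemma 2.1].
3. That instance is joined to an auxiliary approximation problem in an orthogonal space, to obtain the required ratio $M/N$ and dictionary size [5] [4].
4. The irrational coordinates are rounded, which requires the instance to be stable under small perturbations.

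One must also complete the indicator vectors to a spanning family if they do not already form one.

Stage 2 by itself is a little shorter than our lemma, but it takes stage 1 for granted and gives only one case of the theorem. Our lemma replaces all four stages. Its argument is the same for every admissible $M$ and $N$. Its dictionary contains a basis, and its vectors have both exact binary coordinates and norm exactly 1.

Several of the ideas come from earlier work. The all-ones target, the lower bound from an uncovered coordinate and the counting of covered coordinates are those of [10] and [5], and the use of extra dimensions to adjust $M/N$ is in [5]. Arranging the occurrences of a variable in a cycle is the principle of the truth-setting component in [8] and of Tovey's cycle of implications [12]. Associating a vector with each admissible local assignment is familiar from the hardness of approximation [1] [2].

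The closest combinatorial construction known to us is a standard reduction from 3-satisfiability to general exact cover, described in [11, Section 2.1.19]. It uses seven sets for each clause and two more for each variable, and the sets have varying sizes. In (2) the clause vectors perform the cyclic shift themselves. This removes the sets for the variables and leaves exactly four coordinates in each vector. We know of no earlier use of this combination, and it is the only part of the argument for which we claim any novelty.

Other reductions address different versions of the problem. Welper [13, Lemma 5.1] gives a short reduction from 1-in-3 satisfiability to exact sparse solution of a linear system. It uses the values of the coefficients as well as their support, and the tolerance, normalization and range of $M$ in Theorem 2.1 would have to be treated separately. The papers [2] and [6] prove inapproximability results that go beyond Theorem 2.1, by means of probabilistically checkable proofs. We do not reprove those results.

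## 4 Conclusion

The finite-input hardness theorem of Davis, Mallat and Avellaneda follows directly from the NP-completeness of 3-satisfiability, for all fixed $k\ge1$ and $0<\alpha_1<\alpha_2<1$. One dictionary, given by an orthonormal basis and the vectors (2), handles the whole range of parameters. A satisfying assignment gives an exact expansion because a cyclic shift is a permutation. An expansion with error less than 1 gives a satisfying assignment because a sequence that never increases around a cycle is constant.

## References

[1] S. Arora, L. Babai, J. Stern, and Z. Sweedyk, "The hardness of approximate optima in lattices, codes, and systems of linear equations," *Journal of Computer and System Sciences*, Vol. 54, No. 2, 317-331, 1997.

[2] A. Çivril, "Sparse approximation is hard," arXiv:1108.4664, 2011.

[3] S. A. Cook, "The complexity of theorem-proving procedures," *Proceedings of the Third Annual ACM Symposium on Theory of Computing*, 151-158, 1971.

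[4] G. Davis, "Adaptive Nonlinear Approximations," Ph.D. dissertation, New York University, 1994.

[5] G. Davis, S. Mallat, and M. Avellaneda, "Adaptive greedy approximations," *Constructive Approximation*, Vol. 13, 57-98, 1997.

[6] D. Foster, H. Karloff, and J. Thaler, "Variable selection is hard," arXiv:1412.4832, 2014.

[7] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, New York, 2013.

[8] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*, W. H. Freeman, 1979.

[9] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, Plenum, New York, 85-103, 1972.

[10] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM Journal on Computing*, Vol. 24, No. 2, 227-234, 1995.

[11] F. Pfaue, "Exploring the reductions between SSP-NP-complete problems and developing a compendium website displaying the results," arXiv:2411.05796, 2024.

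[12] C. A. Tovey, "A simplified NP-complete satisfiability problem," *Discrete Applied Mathematics*, Vol. 8, No. 1, 85-89, 1984.

[13] G. Welper, "Learning trees of $\ell_0$-minimization problems," arXiv:2302.02548, 2023.
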